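\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Static Potentials Are Universal: Volume and Time Reversal Are the Only Constraints on Newtonian Generative Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Symplectic Generative Network (SGN) transports a prior along the flow of one time-independent Hamiltonian. We determine what the simplest such model, Newton's equation $\ddot q=-\nabla V(q)$ in $\R^d$, can approximate in measure. For every $d\ge2$ we prove that (i) the measure-preserving flows on $\R^{2d}$ that are limits of Newtonian flows are exactly those reversed by $p\mapsto-p$; (ii) the same holds for maps at any fixed time; (iii) replacing the kinetic energy by $\frac12|p-a|^2$ removes the reversibility condition, so that autonomous separable Hamiltonians approximate every measure-preserving flow and map; (iv) a static potential can carry one phase-space density arbitrarily close to another if and only if an explicit symmetry holds; and (v) the position density can be made to follow any continuous path. Neither conservation of energy nor the equation $\dot q=p$ survives in the limit. Statement (i) fails for $d=1$.
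\end{abstract}

\section{Introduction}
\label{sec:intro}

Hamiltonian generative models give up flexibility in exchange for structure. The SGN of \citet{Aich2025} moves a latent point $z=(q,p)$ along the flow of a learned Hamiltonian, so its Jacobian determinant is one and costs nothing to evaluate. The Hamiltonian does not depend on time, and the separable form $K(p)+V(q)$ makes the explicit leapfrog scheme exactly symplectic. These restrictions look severe. With the usual kinetic energy, a single function of $d$ variables must control a map of $2d$ variables, while conserving energy and obeying $\dot q=p$. The basic question is therefore: how much expressive power is lost?

Theorem~6.1 of \citet{Aich2025} asserts that every volume-preserving diffeomorphism isotopic to the identity can be approximated uniformly. For $d\ge2$ this is false. A symplectic map that is uniformly close on the unit ball to the linear map halving $(q_1,p_1)$ and doubling $(q_2,p_2)$ would violate the non-squeezing theorem \citep{Gromov1985}. A generative model, however, can afford to fail on a set of small probability. For volume-preserving maps, convergence in measure already gives convergence of the generated densities in total variation. In this topology time-dependent Hamiltonians are known to be universal. The remaining difficulty is to use one static Hamiltonian, as an SGN does.

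We solve this problem in every dimension $d\ge2$, for two models. Write $R(q,p)=(q,-p)$.

\begin{enumerate}
\item \textbf{The Newtonian Model, $H=\frac12|p|^2+V(q)$:} Let $(F_t)$ be a measure-preserving flow on $\R^{2d}$ with $RF_tR=F_{-t}$. For every bounded $\Omega$ and all $T,\epsilon>0$, there is $V\in C_c^\infty(\R^d)$ whose flow $\Phi_t^V$ satisfies
\[
\sup_{|t|\le T}\ \bigl|\{z\in\Omega:\ |\Phi^V_t(z)-F_t(z)|>\epsilon\}\bigr|<\epsilon .
\]
No other measure-preserving flow has this property.

\item \textbf{The Shifted Model, $H=\frac12|p-a|^2+V(q)$:} With the vector $a\in\R^d$ as the only additional parameter, the same conclusion holds for every measure-preserving flow.
\end{enumerate}

The target need not be Hamiltonian, continuous in $z$, or possess a conserved quantity. Even the constant flow $F_t=\mathrm{Id}$ is allowed: a static potential can keep most particles, most of the time, near their initial position \emph{and} their initial nonzero velocity.

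\medskip\noindent\textbf{The Construction:} The proof has three ingredients.
\begin{enumerate}
\item \textbf{A Universal Reflector (Theorem~\ref{thm:reflector}):} A potential in a half-space can apply an arbitrary, energy-dependent, measure-preserving involution to incoming rays, in an arbitrarily short time.
\item \textbf{Hopping (Theorem~\ref{thm:hopping}):} We fill most of the region of interest with thin plateaus, separated by deep trenches with tilted floors. A particle that leaves a plateau is trapped in a trench and slides to the reflector, which sends it back onto a plateau of our choice.
\item \textbf{Hiding the Energy (Theorem~\ref{thm:flows}):} The plateau heights are spread over a long interval. All small cells of phase space then have almost the same energy distribution, so conservation of energy no longer restricts transport between them.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the setting. Section~\ref{sec:theory} builds the reflector. Section~\ref{sec:universal} proves the approximation theorems, and Section~\ref{sec:densities} applies them to generated distributions and to networks. Section~\ref{sec:conclusion} lists what remains open.

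\section{Related Work}\label{sec:related}

\subsection{Static vs.\ Time-Dependent Hamiltonians}

\textbf{Approximation in Measure:} Approximation of measure-preserving maps by permutations of cubes is classical \citep{Lax1971}, and \citet{Katok1973} realized such rearrangements by Hamiltonian diffeomorphisms off a small set. The closest result to ours is that of \citet{KPS2025}. They identify the densities approximately reachable by Hamiltonian diffeomorphisms as the rearrangements of the initial one, and reach them in mechanical systems with time-dependent controls.

\textbf{Shear Networks:} Compositions of many different symplectic shears approximate Hamiltonian maps \citep{Jin2020,BergerTuraev2022}, and additive coupling networks approximate measure-preserving maps in $L^p$ \citep{Zhu2022}. Proposition~\ref{prop:steering} below is an elementary instance of this circle of ideas.

\textbf{What Is New:} These constructions choose a new function at each time or layer. We use one static potential, and we approximate whole flows as well as maps. For the Newtonian model the answer is also different, because time reversal is a true obstruction.

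\subsection{Static Potentials vs.\ Billiards and Potential Wells}

\textbf{Rough Reflectors:} \citet{Plakhov2012} and \citet{ABS2013} showed that preservation of flux and time reversal characterize the scattering laws of rough mirrors. These results are the model for Theorem~\ref{thm:reflector}. A mirror preserves speed and routes all speeds alike, so we need a different device.

\textbf{Embedding Theorems:} \citet{Tao2017} characterized the nonsingular flows on compact manifolds that embed in a potential well. There the dimension of the well may be large, and the simulation takes place on an invariant submanifold.

\textbf{What Is New:} Our approximation holds in the given phase space, in the given coordinates, and for most initial conditions. We know of no earlier description of the closure of Newtonian flows.

\subsection{Hamiltonian Generative Models}

\textbf{Neural Hamiltonian Flows:} \citet{Toth2020} model data by the position marginal of a Hamiltonian flow. \citet{Souveton2024} fix a quadratic kinetic energy and learn the potential, and \citet{Souveton2026} extends this to manifolds. \citet{Draxler2024} show that volume-preserving flows cannot represent all densities.

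\textbf{What Is New:} Theorem~\ref{thm:densities} determines exactly which densities a static model reaches. Theorem~\ref{thm:paths} shows that one potential with fixed kinetic energy is universal for position marginals.

\section{SGNs with a Static Potential}
\label{sec:model}

\subsection{Phase Space and Hamiltonian Dynamics}

For $V\in C_c^\infty(\R^d)$, the \emph{Newtonian flow} $\Phi^V_t$ is the flow on $\R^{2d}$ of
\[
\dot q=p,\qquad \dot p=-\nabla V(q).
\]
It preserves Lebesgue measure $|\cdot|$ and the energy $E=\frac12|p|^2+V(q)$, and it satisfies $R\Phi^V_tR=\Phi^V_{-t}$. For $d\ge2$ we use longitudinal and transverse coordinates
\[
q=(s,x),\qquad p=(p_s,\xi),\qquad x,\xi\in\R^{d-1}.
\]
We also write $R(x,\xi)=(x,-\xi)$. All sets and maps are measurable, and null sets are ignored.

\subsection{Convergence in Measure}

Let $\cM$ be the group of measure-preserving bijections of $\R^{2d}$. We write $G_n\to G$ if $\int_\Omega 1\wedge|G_n-G|\,dz\to0$ for every bounded $\Omega$.

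\begin{definition}[Flows and Reversibility]
A measure-preserving flow is a continuous homomorphism $t\mapsto F_t$ from $\R$ to $\cM$. Flows $F^n$ converge to $F$ if $\sup_{|t|\le T}\int_\Omega1\wedge|F^n_t-F_t|\,dz\to0$ for all $T$ and all bounded $\Omega$. A flow is reversible if $RF_tR=F_{-t}$ for all $t$. A map $F\in\cM$ is reversible if $RFR=F^{-1}$, that is, if $RF$ is an involution.
\end{definition}

It is convenient to average over time. Put
\[
D_{\Omega,T}(F,G)=\int_0^T\!\!\int_\Omega 1\wedge|F_t(z)-G_t(z)|\,dz\,dt .
\]
For partially defined motions, the integrand is $1$ wherever one of them is undefined.

\begin{proposition}[Standard Facts]\label{prop:facts}
\leavevmode
\begin{enumerate}
\item In $\cM$, $G_n\to G$ if and only if $f\circ G_n\to f\circ G$ in $L^1$ for all $f\in L^1$. Composition and inversion are continuous.
\item If measure-preserving flows satisfy $D_{\Omega,T}(F^n,F)\to0$ for all bounded $\Omega$ and all $T$, then $F^n\to F$. Moreover, $f\circ F^n_t\to f\circ F_t$ in $L^1$, uniformly for bounded $t$.
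\item Let $h$ preserve a finite Radon measure on a separable metric space. Let $h_n$ be partially defined measure-preserving injections with $h_n\to h$ in measure. Then $h_n^j\to h^j$ in measure for each $j\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(1)} For $0\le f\in C_c$, the functions $f\circ G_n$ converge locally in measure and have the same integral as their limit. They converge in $L^1$ by Scheff\'e's lemma, and density gives all $f$. For the converse, use indicators of small cubes. Products and inverses of invertible isometries are strongly continuous.

\textbf{(2)} Let $U^n_tf=f\circ F^n_t$ and $U_tf=f\circ F_t$. Every subsequence has a further subsequence along which $F^n_t\to F_t$ for almost all $t>0$. Hence $\int_0^T\|U^n_tf-U_tf\|_1dt\to0$. Let $f_n$ and $f_\infty$ be the averages of $U^n_rf$ and $U_rf$ over $r\in[0,\delta]$. For $t\ge0$,
\[
\|U^n_tf-U_tf\|_1\le\|f-f_n\|_1+\|f-f_\infty\|_1+\frac1\delta\int_t^{t+\delta}\|U^n_rf-U_rf\|_1\,dr .
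\]
Letting $n\to\infty$ and then $\delta\to0$ gives uniform convergence on $[0,T]$. Thus $F^n_{t_n}\to F_t$ whenever $0\le t_n\to t$, and inversion gives the same for negative times. Both assertions follow by compactness of $[-T,T]$.

\textbf{(3)} Use induction on $j$. The distance between $h_nh_n^j$ and $hh_n^j$ tends to zero in measure, because $h_n^j$ preserves measure. Also $hh_n^j\to hh^j$, by Lusin's theorem and the same invariance.
\end{proof}

\subsection{Potentials with Jumps}

We first build discontinuous potentials and then smooth them. A \emph{potential with jumps} is smooth off a finite union $Z$ of closed, possibly unbounded, convex polyhedra of dimension $d-1$. Its restriction to each component of $\R^d\setminus Z$ is required to extend smoothly to $\R^d$.

Suppose a trajectory arrives with normal momentum $p_\perp\ne0$ at a point near which $Z$ is a hyperplane, and let $J$ be the jump of $V$ ahead of it. If $\frac12p_\perp^2>J$ it crosses, and if $\frac12p_\perp^2<J$ it is reflected. In both cases it keeps its energy and tangential momentum. A trajectory is \emph{regular} on a time interval if it meets $Z$ finitely often, always in one of these two ways.

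States crossing a hyperplane in a given direction are parametrized by energy, tangential position and tangential momentum. Lebesgue measure in these coordinates is the \emph{flux measure}. Transfer maps between hyperplanes preserve it for smooth Hamiltonian flows, and the jump rule leaves these coordinates unchanged. Hence transfer maps along regular trajectories are flux-preserving local diffeomorphisms. The time reverse of a regular trajectory is again one.

\begin{proposition}[Smoothing]\label{prop:smoothing}
For every potential with jumps $V$ there are $V_\delta\in C_c^\infty(\R^d)$ with the following property. If the trajectory of $z$ is regular on $[0,t]$ and its end positions are not in $Z$, then $\Phi_t^{V_\delta}(z)\to\Phi^V_t(z)$ as $\delta\to0$.
\end{proposition}

\begin{proof}
Convolve $V$ with a radial mollifier that is positive exactly on the open ball of radius $\delta$, and cut off outside the ball of radius $1/\delta$. Away from $Z$ the forces converge locally in $C^1$, so only the finitely many encounters with $Z$ matter.

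Near one of them, let $y$ be the normal coordinate and $\mathbf n$ the normal, oriented along the incoming motion. Within distance $o(1)$ of the encounter,
\[
\nabla V_\delta=\delta^{-1}(J+o(1))\,\psi(y/\delta)\,\mathbf n+O(1),
\]
where the marginal $\psi$ of the unit mollifier is positive exactly on $(-1,1)$. Rescale $y=\delta Y$, and rescale time by $\delta$. In the limit the tangential variables are constant and $Y''=-J\psi(Y)$. A solution entering at $Y=-1$ crosses if $\frac12p_\perp^2>J$. Otherwise it turns at a point where the force is nonzero. In both cases it leaves $[-1,1]$ transversally, in finite rescaled time, with the velocity given by the jump rule. Continuous dependence on parameters finishes the proof.
\end{proof}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Discretizing Involutions}

\begin{proposition}[Pairing of Cubes]\label{prop:pairing}
Let $\sigma$ be a measure-preserving involution of $\R^k$, $k\ge2$, let $B$ be bounded, and let $\epsilon>0$. Every sufficiently fine grid contains finitely many disjoint pairs of distinct cubes with the following property. Each $z\in B$ outside a set of measure $\epsilon$ lies in a paired cube whose partner is contained in the $\epsilon$-ball about $\sigma(z)$. If $\sigma$ preserves the first coordinate, partners can be chosen with the same projection to the first axis.
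\end{proposition}

\begin{proof}
Choose a cube $B'\supset B$ with $|B\setminus\sigma B'|<\epsilon/2$, and partition it into finitely many sets $B_i$ of diameter less than $\epsilon/2$. The sets $A_{ij}=B_i\cap\sigma B_j$ are disjoint, and $\sigma A_{ij}=A_{ji}$. Let $A'_{ij}$ be the union of the grid cubes that are more than half filled by $A_{ij}$. Then $|A_{ij}\triangle A'_{ij}|\to0$ as the mesh $\ell$ tends to zero.

For $i<j$, pair as many cubes of $A'_{ij}$ with cubes of $A'_{ji}$ as possible. The unpaired volume is at most $|A_{ij}\triangle A'_{ij}|+|A_{ji}\triangle A'_{ji}|$. Pair the cubes of $A'_{ii}$ among themselves, leaving at most one. If $z\in A_{ij}\cap A'_{ij}$ lies in a paired cube, the partner meets $B_j$, which contains $\sigma(z)$. This proves the first claim.

If $\sigma$ preserves the first coordinate, then $A_{ij}$ and $A_{ji}$ have equal measure in each layer of the grid. Pair layer by layer. The bound for $i<j$ is unchanged, and each $A'_{ii}$ loses volume $O(\ell^{k-1})$.
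\end{proof}

\begin{corollary}[Cube Model]\label{cor:cubes}
Let $d\ge2$ and let $F\in\cM$ be reversible. For each integer $L\ge2$ there are
\begin{enumerate}
\item an $R$-invariant tiling $\cP_L$ of $\{|z|_\infty\le L,\ |\xi_1|\ge1/L\}$ by grid cubes whose side is the reciprocal of a multiple of $L^2$, and
\item a fixed-point-free involution $P\mapsto P^*$ of $\cP_L$,
\end{enumerate}
such that the permutation $\pi P=R(P^*)$ has the following property. If $G_L\in\cM$ maps every $P\in\cP_L$ onto $\pi P$, then $G_L\to F$ as $L\to\infty$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:pairing} to $RF$, with $B=[-L,L]^{2d}$ and $\epsilon=1/L$. Discard the pairs that contain a cube outside $\cP_L$. Since $R$ acts freely on $\cP_L$, an even number of its cubes are unpaired; pair them arbitrarily. For almost every $z$, both $z$ and $RF(z)$ have $\xi_1\ne0$. So, in a fixed bounded set, the points affected by the discarding have measure tending to zero. At the other non-exceptional points, $|G_L(z)-F(z)|\le1/L$.
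\end{proof}

\subsection{Steering by Time-Dependent Potentials}

On the transverse phase space, a \emph{kick} is a map $(x,\xi)\mapsto(x,\xi+\nabla f(x))$ and a \emph{drift} is a map $(x,\xi)\mapsto(x+\nabla g(\xi),\xi)$, with $f,g$ smooth. The group $\mathrm{SL}_2(\R)$ acts linearly on pairs $(x,\xi)$.

\begin{proposition}[Steering]\label{prop:steering}
Let $G$ be a composition of kicks, drifts and elements of $\mathrm{SL}_2(\R)$, and let $\tau>0$. Then $G$ is a locally uniform limit of time-$\tau$ maps of equations $\ddot x=-\nabla_xW(t,x)$ with $W\in C_c^\infty((0,\tau)\times\R^{d-1})$. The inverse maps converge as well.
\end{proposition}

\begin{proof}
A composition of kicks and free flights of total duration $\tau$ is such a limit: spread each kick over a short time interval inside $(0,\tau)$, and cut off far away in $x$. The same argument run backwards gives convergence of the inverses. It therefore suffices to write each generator as such a composition, with any prescribed positive duration.

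A flight of length $t$, the kick $\xi\mapsto\xi+kx$, and a second flight of length $t$ give the matrix
\[
\begin{pmatrix}1+kt&2t+kt^2\\k&1+kt\end{pmatrix},
\]
whose upper right entry is arbitrary. When that entry is nonzero, linear kicks before and after adjust the two diagonal entries freely. We obtain every element of $\mathrm{SL}_2(\R)$ with nonzero upper right entry. Products of two such elements give the whole group, including the identity. Appending a kick to the identity gives every kick. Conjugating by $(x,\xi)\mapsto(\xi,-x)$ gives every drift.
\end{proof}

\subsection{A Universal Reflector}

Let $\Sigma=\R\times\R^{2(d-1)}$ be the space of data $w=(E,x,\xi)$ of trajectories entering the half-space $s>0$. If such a trajectory first returns to $s=0$ with transverse state $(x',\xi')$, its \emph{echo} is $(E,x',-\xi')$. The returning state is thus the time reverse of the entering state whose data are the echo. On regular trajectories the echo map is injective and preserves Lebesgue measure.

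\begin{theorem}[Universal Reflector]\label{thm:reflector}
Let $d\ge2$, let $S\subset\Sigma$ be bounded, and let $\sigma$ be a measure-preserving involution of $S$ that preserves $E$. For every $\epsilon>0$ and all large $v$, there is a potential with jumps on $\{s>0\}$, equal to $-v^2/2$ near $s=0$, with the following property. For all $w\in S$ outside a set of measure $\epsilon$, the trajectory with data $w$ is regular, returns within time $\epsilon$, and has its echo within $\epsilon$ of $\sigma(w)$.
\end{theorem}

\begin{proof}
As in paraxial optics, the position of a fast particle will serve as the time variable of a transverse system.

\textbf{Step 1: Reduction to Finitely Many Pairs.}\\
Extend $\sigma$ by the identity and apply Proposition~\ref{prop:pairing} with $\epsilon/2$. Shrink all the cubes concentrically by the same factor, losing measure less than $\epsilon/2$. We obtain pairs of closed boxes
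\[
\{I_i\times C_i,\ I_i\times C_i'\},\qquad i=1,\dots,r,
\]
in which no box occurs twice. Any two energy bands $I_i$ are equal or disjoint. The transverse cubes form a disjoint family $\cC$, and their $\xi$-projections are equal or disjoint. It suffices to send every point of each box to within $\epsilon/2$ of its partner.

Number the pairs so that the bands are nondecreasing. Choose $b_i$ above $I_i$ and below all higher bands. Choose $\gamma>0$ so that every $b_i$ has distance at least $2\gamma$ from every band.

\textbf{Step 2: Bringing One Pair at a Time to an Aperture.}\\
For each $i$ there are a map $G_i$ as in Proposition~\ref{prop:steering} and a closed cube $A_i\subset\R^{d-1}$ such that:
\begin{enumerate}
\item[(a)] $x\in\operatorname{int}A_i$ on $G_i(C_i\cup C_i')$, and $x\notin A_i$ on the images of the other cubes of $\cC$;
\item[(b)] $\frac12|\xi|^2<\gamma$ on the images of all cubes of $\cC$;
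\item[(c)] $RG_i(C_i)=G_i(C_i')$.
\end{enumerate}
To construct $G_i$, use kicks and drifts whose generating functions are affine near each relevant projection, so that they translate each cube. A first drift makes the $x$-projections pairwise disjoint. A kick then makes the $\xi$-projections pairwise disjoint, with those of $C_i$ and $C_i'$ opposite to each other. A second drift centers these two cubes at $x=0$ and sends the others far away in $x$. Finally $(x,\xi)\mapsto(\kappa x,\xi/\kappa)$, with $\kappa$ large, gives (b).

Properties (a) and (b) persist on the closed $\delta$-neighborhoods of the cubes, for some $\delta<\epsilon/4$. Fix $0=t_0<t_1<\dots<t_r<\epsilon/3$ and put $G_0=\mathrm{Id}$. Apply Proposition~\ref{prop:steering} to $G_iG_{i-1}^{-1}$ on $(t_{i-1},t_i)$ and concatenate. This gives a smooth compactly supported $W(t,x)$ that vanishes for $t$ near each $t_i$. Let $\Gamma_t$ be its evolution from time $0$. If the approximations are close enough, then $\Gamma_{t_i}$ satisfies (a) and (b) on the $\delta$-neighborhoods. By (c), we can also arrange that
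\begin{equation}\label{eq:swap}
\Gamma_{t_i}^{-1}R\,\Gamma_{t_i}\ \text{ maps each of $C_i,C_i'$ into the $\delta$-neighborhood of the other.}
\end{equation}

\textbf{Step 3: The Static Potential.}\\
Call the box $[vt_i,\,vt_i+1/v]\times A_i$ the $i$-th \emph{gate}, and define
\[
V(s,x)=\begin{cases}b_i&\text{in the $i$-th gate},\\ -v^2/2+W(s/v,x)&\text{elsewhere.}\end{cases}
\]
Outside the gates,
\[
\ddot x=-\nabla_xW(s/v,x),\qquad p_s^2=v^2+2E-|\xi|^2-2W .
\]
The transverse force is bounded, so $|p_s|/v\to1$ as $v\to\infty$. Until its first reflection, a particle with initial transverse state $\zeta$ therefore has transverse state $\Gamma_{s/v}(\zeta)+o(1)$, provided the gates it crosses take time $o(1)$.

Let $E$ lie in a band $I$, and let $\zeta$ lie within $\delta$ of a cube $C\in\cC$. By (a), the particle meets gate $i$ exactly when $C\in\{C_i,C_i'\}$, and it stays away from the sides of the gate. It crosses if $E-\frac12|\xi|^2>b_i$. By (b), this happens exactly when $I$ is strictly above $I_i$, and otherwise the particle is reflected. A crossing takes time at most $v^{-1}(2\gamma)^{-1/2}=o(1)$. The same rule applies to a particle arriving from the other side.

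\textbf{Step 4: Following a Particle.}\\
Let $(E,\zeta)\in I_j\times C_j$; the partner box is treated in the same way. If an earlier pair $i<j$ involves $C_j$ or $C_j'$, then $I_i$ is strictly below $I_j$, because no box occurs twice. So the particle crosses or misses each earlier gate, and is reflected at gate $j$.

Put $\zeta'=\Gamma_{t_j}^{-1}R\,\Gamma_{t_j}(\zeta)$. After the reflection $s/v$ decreases at rate $1+o(1)$, and the transverse state is $R\,\Gamma_{s/v}(\zeta')+o(1)$. By \eqref{eq:swap}, $\zeta'$ is within $\delta$ of $C_j'$, so the particle again crosses or misses each earlier gate. It returns at time $2t_j+o(1)$ with echo $(E,\zeta')+o(1)$. All encounters are regular, and the estimates are uniform on the boxes. Taking $v$ large completes the proof.
\end{proof}

\section{Universal Approximation Results}
\label{sec:universal}

\subsection{Realizing Hopping Flows}

Fix finitely many disjoint closed intervals of the $x_1$-axis, and assign a real \emph{height} to each. The set of positions with $x_1$ in one of these intervals is a \emph{slab}. A \emph{chord} is the phase-space segment traced by a free particle that crosses a slab from one face to the other. Its energy $E$ is $\frac12|p|^2$ plus the height. Its duration $\lambda$ is the thickness divided by $|\xi_1|$.

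Let $\mu$ be the flux measure on chords. Over the slabs, Lebesgue measure on phase space is $d\mu\,dt$, where $t$ is time along the chord. Time reversal acts on chords and preserves $\mu$, $E$ and $\lambda$. We denote it by $R$.

\begin{definition}[Hopping Flow]
Let $X$ be an open $R$-invariant set of chords, whose union $U\subset\R^{2d}$ is bounded and on which $|\xi_1|$ is bounded away from zero. Let $\sigma$ be an involution of $X$ that preserves $\mu$ and $E$. The hopping flow $\Psi$ on $U$ follows each chord $c$ to its end and then jumps to the start of the chord $h(c)=R\sigma(c)$.
\end{definition}

\begin{theorem}[Hopping Flows Are Newtonian Limits]\label{thm:hopping}
Let $d\ge2$. For every hopping flow $\Psi$ and every $T>0$, there are $V_n\in C_c^\infty(\R^d)$ with $D_{U,T}(\Phi^{V_n},\Psi)\to0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Trenches with Tilted Floors.}\\
Choose $L$ with $|s|\le L$ on $U$. Add one extra slab on each side of the given ones, and call the gaps between consecutive slabs \emph{trenches}. On the half-space $s<L+1$, let $V$ equal the assigned height on each slab, and let
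\[
V=-M(s+L+1)\qquad\text{off the slabs}.
\]
Here $M$ is large, and the constants $c_i>0$ below do not depend on it.

Suppose a chord of $X$ ends at longitudinal position $s_1$, on a slab of height $u$. The particle falls into a trench with normal kinetic energy
\[
K_\perp=\tfrac12\xi_1^2+u+M(s_1+L+1)\le c_1M .
\]
This quantity stays constant in the trench, while $s(t)=s_1+p_st+\frac12Mt^2$. The particle needs time at least $c_2M^{-1/2}$ to reach the opposite wall. Since $p_s$ is bounded, $s(t)-s_1\ge c_3$ at this and every later encounter with a wall.

The jump at a wall of height $u'$ is $u'+M(s(t)+L+1)$, which exceeds $K_\perp$ by at least $c_3M-O(1)$. For large $M$ the particle is therefore reflected every time. It stays in the trench and reaches $s=L+1$ transversally in time $O(M^{-1/2})$.

\textbf{Step 2: The Exit Map.}\\
Let $e(c)=(E,x,\xi)\in\Sigma$ be the data at $s=L+1$. Remove the chords whose trajectories reach this hyperplane exactly at a wall. They form a relatively closed null set, since they are obtained by following backwards a family of exit states of codimension one.

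On the remaining open set, $e$ is a measure-preserving local diffeomorphism. It is injective, because $c$ is the first chord met when the trajectory is followed backwards. Its image $S$ is open and bounded, and $e\sigma e^{-1}$ is an involution of $S$ that preserves measure and energy.

\textbf{Step 3: Attaching the Reflector.}\\
Place in $s>L+1$ the reflector of Theorem~\ref{thm:reflector} for $e\sigma e^{-1}$, with accuracy $\epsilon$. Let $\tilde\sigma$ be its echo map, restricted to the non-exceptional data. If $\tilde\sigma e(c)=e(c')$, the returning particle retraces the exit trajectory of $c'$. It climbs onto a slab and runs along $Rc'$. So the chord that follows $c$ in the true dynamics is
\[
\tilde h(c)=R\,e^{-1}\tilde\sigma\,e(c),
\]
and it is reached in time at most $\epsilon+O(M^{-1/2})$. The map $\tilde h$ is a partially defined measure-preserving injection. Since $S$ is open and $e^{-1}$ is continuous, $\tilde h\to h$ in measure as $\epsilon\to0$ with $M$ fixed.

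\textbf{Step 4: Passing to the Limit.}\\
Let $M\to\infty$, with $\epsilon\to0$ fast enough. We obtain potentials with jumps whose maps $\tilde h_n$ converge to $h$ in measure and whose transit times tend to zero uniformly. By Proposition~\ref{prop:facts}(3), along a subsequence $\tilde h_n^j(c)\to h^j(c)$ for all $j$ and almost every $c$.

The durations $\lambda$ are continuous and bounded below, so only boundedly many hops occur before time $T$. Take $z$ in the interior of such a chord $c$, and take $t\le T$ that is not a jump time of $\Psi$ for $z$. For large $n$ the true trajectory is regular on $[0,t]$ and ends in the interior of a chord, and its endpoint converges to $\Psi_t(z)$. Dominated convergence gives $D_{U,T}\to0$ for these potentials. Proposition~\ref{prop:smoothing} and dominated convergence then replace each of them by one in $C_c^\infty$.
\end{proof}

\subsection{Universal Approximation of Reversible Flows}

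For a set $Y$ of chords of finite measure, let $f_Y$ be the density of the image of $\mu|_Y$ under $E$. We call it the \emph{energy density} of $Y$. There is a measure-preserving, energy-preserving identification
\begin{equation}\label{eq:subgraph}
Y\ \cong\ \{(E,y):\ 0<y<f_Y(E)\}.
\end{equation}
To see this, identify the coordinates other than $E$, including the choice of face, with the real line by a measure isomorphism. Then apply the cumulative distribution function of each slice of $Y$. In particular, two sets with the same energy density are related by a bijection that preserves $\mu$ and $E$.

\begin{theorem}[The Closure of Newtonian Flows]\label{thm:flows}
Let $d\ge2$. A measure-preserving flow on $\R^{2d}$ is a limit of Newtonian flows $\Phi^V$, $V\in C_c^\infty(\R^d)$, if and only if it is reversible.
\end{theorem}

\begin{proof}
Reversibility passes to limits by Proposition~\ref{prop:facts}(1). Conversely, let $F$ be reversible. Fix a cube $\Omega$ with integer vertices, and fix $T,\epsilon>0$. We construct a hopping flow with $D_{\Omega,T}(\Psi,F)\le9T\epsilon$. Theorem~\ref{thm:hopping} and Proposition~\ref{prop:facts}(2) then give the result. The constants in $O(\cdot)$ below are absolute.

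\textbf{Step 1: Discretizing the Target.}\\
By continuity of $F$, choose $\tau=T/n$ so small that
\begin{equation}\label{eq:time}
\int_\Omega1\wedge|F_t-F_{t'}|\,dz<\epsilon\qquad\text{for }t\in[0,T],\ |t-t'|\le2\tau .
\end{equation}
Let $\eta>0$ be small in terms of $n$, $\epsilon$ and $|\Omega|$. Apply Corollary~\ref{cor:cubes} to $F_\tau$, with $L\ge1/\eta$, and write $\cP=\cP_L$. For $z\in P\in\cP$ put
\[
\alpha_i(z)=1\wedge\sup_{z'\in\pi^iP}|z'-F_{i\tau}(z)|,
\]
and put $\alpha_i=1$ outside the cubes. Composition is continuous in $\cM$ and the cubes shrink, so for large $L$
\begin{equation}\label{eq:space}
\int_\Omega\alpha_i\,dz<\epsilon\qquad\text{for }0\le i\le n+1 .
\end{equation}
Fix such an $L$. All cubes have the same volume $|P|$, and on each of them $|\xi_1|$ varies by a factor of at most $1+\eta$.

\textbf{Step 2: Equalizing the Energy Distributions.}\\
Let $g_P$ be the density of $\frac12|p|^2$ under Lebesgue measure on $P$. Let $\nu$ be the uniform probability measure on the $N^2$ heights $0,\frac1N,\dots,\frac{N^2-1}N$. Write $\chi_b$ for the uniform probability density on $[0,b]$. Since $\nu*\chi_{1/N}=\chi_N$,
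\[
\bigl\|g_P*\nu-|P|\chi_N\bigr\|_1\le\|g_P-g_P*\chi_{1/N}\|_1+\frac2N\int E\,g_P(E)\,dE .
\]
Fix $N$ so that the right side is at most $\eta|P|$ for every $P\in\cP$.

Divide each grid interval of the $x_1$-axis in $[-L,L]$ into $kN^2$ equal parts. Make the middle fraction $1-\eta$ of each part a slab, and assign the $N^2$ heights cyclically. On the part of $P$ lying over the slabs, the energy has density $(1-\eta)g_P*\nu$.

Let $X_P$ be the set of chords contained in the interior of $P$, and let $X=\bigcup_PX_P$. As $k\to\infty$ the lengths and durations of the chords meeting the cubes tend to zero uniformly. We may therefore fix $k$ so that, for every $P$:
\begin{enumerate}
\item[(a)] the chords of $X_P$ cover all but $O(\eta)|P|$ of $P$;
\item[(b)] the image of $\lambda\mu|_{X_P}$ under $E$ has density within $O(\eta)|P|$ of $|P|\chi_N$ in $L^1$;
\item[(c)] there is an integer $r_P=r_{RP}$ with $(1-O(\eta))\tau\le r_P\lambda\le\tau$ on $X_P$.
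\end{enumerate}

\textbf{Step 3: Building a Clock in Each Cube.}\\
Let $P$ be a cube with $\xi_1>0$, and write $r=r_P$. By \eqref{eq:subgraph}, we can split $X_P$ into sets $X_P^1,\dots,X_P^r$ with equal energy densities. Choose bijections
\[
h:X_P^i\to X_P^{i+1},\qquad 1\le i<r,
\]
that preserve $\mu$ and $E$. On the reversed cube put $X_{RP}^i=RX_P^{r+1-i}$ and $h=Rh^{-1}R$. Then $\sigma=Rh$ exchanges $X_P^i$ with $X_{RP}^{r-i}$ for $1\le i<r$, and $\sigma^2=\mathrm{Id}$ there.

For any cube $P$, call a sequence $c,hc,\dots,h^{r_P-1}c$ with $c\in X^1_P$ a \emph{string}. A string stays in $P$. By (c), its total duration lies between $(1-O(\eta))\tau$ and $\tau$.

\textbf{Step 4: Linking the Strings.}\\
It remains to define $\sigma$ on the last levels $X_P^{r_P}$. By (b) and (c), the energy density of each last level is within $O(\eta)|P|/\tau$ in $L^1$ of $|P|\chi_N/\tau$. This function is the same for all cubes.

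For each pair $\{P,P^*\}$, use \eqref{eq:subgraph} to choose subsets $Y_P$ and $Y_{P^*}$ of the two last levels whose common energy density is the minimum of the two. Each omits measure $O(\eta)|P|/\tau$. Let $\sigma$ exchange $Y_P$ and $Y_{P^*}$ by a bijection preserving $\mu$ and $E$ and by its inverse. Let $\sigma$ be the identity on the omitted chords.

Now $\sigma$ is an involution of $X$ that preserves $\mu$ and $E$. Let $\Psi$ be its hopping flow. We have
\[
h(Y_P)=RY_{P^*}\subset X^1_{R(P^*)}=X^1_{\pi P}.
\]
Thus a string that ends in $Y_P$ is followed by a string in $\pi P$. Call this a \emph{successful link}.

\textbf{Step 5: Estimating the Error.}\\
Call $z\in P$ \emph{good} if it lies on a string that is followed by $n+1$ consecutive successful links. Since $h$ is injective and preserves $\mu$, the strings of $P$ that fail this test have measure $O(n\eta)|P|/\tau$. Each lasts at most $\tau$. Together with (a), this shows that all but a fraction $O(n\eta)$ of each cube is good.

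Number the strings visited by a good point from $0$. For $1\le i\le n+2$, string $i-1$ ends at a time between $(i-1)(1-O(\eta))\tau$ and $i\tau$. If $n\eta$ is small, then for each $t\in[0,T]$
\[
\Psi_t(z)\in\pi^iP\qquad\text{for some }0\le i\le n+1\text{ with }|i\tau-t|<2\tau .
\]
For this $i$ we have $1\wedge|\Psi_t(z)-F_t(z)|\le\alpha_i(z)+1\wedge|F_{i\tau}(z)-F_t(z)|$. At most four indices are possible for a given $t$. Sum over them and use \eqref{eq:time} and \eqref{eq:space}; the latter also accounts for the points outside the cubes. We obtain
\[
D_{\Omega,T}(\Psi,F)\le T\bigl(8\epsilon+O(n\eta)|\Omega|\bigr)\le9T\epsilon
\]
by the choice of $\eta$.
\end{proof}

\subsection{Universal Approximation of Reversible Maps}

\begin{theorem}[The Closure of Time-$T$ Maps]\label{thm:maps}
Let $d\ge2$ and $T>0$. The closure in $\cM$ of $\{\Phi^V_T:V\in C_c^\infty(\R^d)\}$ is the set of reversible maps.
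\end{theorem}

\begin{proof}
Reversibility is a closed condition. Conversely, apply Corollary~\ref{cor:cubes} to a reversible $F$. The two fixed-point-free involutions $R$ and $*$ join the cubes into alternating cycles of even length. So $\cP_L$ splits into two classes $\cP^+$ and $\cP^-$ that both involutions exchange, and $\pi$ preserves each class.

For a cycle $P,\pi P,\dots,\pi^{m-1}P$ of $\pi$ in $\cP^+$, identify $\pi^iP$ with $[0,|P|/T]\times[iT,(i+1)T)$ by a measure isomorphism. Let $G_t$ add $t$ to the second coordinate modulo $mT$. Define $G_t=RG_{-t}R$ on $\cP^-$, and let $G_t$ be the identity outside the cubes.

This is a reversible measure-preserving flow. Since $R\pi^{-1}R=\pi$, the map $G_T$ sends every cube $P$ onto $\pi P$. Hence $G_T\to F$ as $L\to\infty$, and Theorem~\ref{thm:flows} applies to each $G$.
\end{proof}

\subsection{Extended Universal Approximation for Non-Reversible Targets}

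\begin{theorem}[Autonomous Separable Hamiltonians Are Universal]\label{thm:separable}
Let $d\ge2$, and consider the Hamiltonians $\frac12|p-a|^2+V(q)$ with $a\in\R^d$ and $V\in C_c^\infty(\R^d)$. Their flows are dense among all measure-preserving flows. For each $T>0$, their time-$T$ maps are dense in $\cM$.
\end{theorem}

\begin{proof}
Translate $p$ by $a$. Theorems~\ref{thm:flows} and~\ref{thm:maps} show that, for fixed $a$, we can approximate every flow or map reversed by $R_a(q,p)=(q,2a-p)$.

Take $a=(A,0,\dots,0)$ with $A>0$. Let $\Theta$ be a measure isomorphism from $\R^{2d}$ onto the half-space $\{p_s<A\}$ that is the identity on the ball of radius $A/2$. Given a flow $F$, define $G_t=\Theta F_t\Theta^{-1}$ on this half-space and $G_t=R_aG_{-t}R_a$ on the opposite one. Then $G$ is reversed by $R_a$, and $G_t(z)=F_t(z)$ whenever $z$ and $F_t(z)$ lie in the ball. So $D_{\Omega,T}(G,F)\to0$ as $A\to\infty$, and Proposition~\ref{prop:facts}(2) applies. For a map $F$, use $G=\Theta F\Theta^{-1}$ and $R_aG^{-1}R_a$ in the same way.
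\end{proof}

\subsection{Sharpness}

\begin{proposition}[Dimension and Topology]\label{prop:sharp}
The constant flow $F_t=\mathrm{Id}$ is not a limit of Newtonian flows when $d=1$. In no dimension is it a limit of Newtonian flows in $L^1_{\mathrm{loc}}(\R^{2d}\times\R)$.
\end{proposition}

\begin{proof}
Let $d=1$ and $z=(q_0,p_0)$ with $p_0\ge1$. Put $B=\{|q-q_0|\le\frac18,\ p\ge\frac12\}$. An orbit consists of monotone legs of alternating direction, and it passes a given position always at the same speed. So each complete leg spends the same time in $B\cup RB$, and this time is at most $\frac12$. During $[0,1]$, the time spent in $B$ therefore exceeds the time spent in $RB$ by at most $\frac12$, and so is at most $\frac34$. Hence $|\Phi^V_t(z)-z|\ge\frac18$ for at least a quarter of the time, whatever $V$ is.

For the second claim, the identity $q(t)=q(0)+\int_0^tp(t')\,dt'$ passes to limits in $L^1_{\mathrm{loc}}$, and the constant flow violates it.
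\end{proof}

\section{Analysis of the Generated Distributions}
\label{sec:densities}

\subsection{Reachable Phase-Space Densities}

A map $F\in\cM$ carries a probability density $\rho_0$ to $\rho_0\circ F^{-1}$. Fix $T>0$. We call $\rho_1$ \emph{reachable} from $\rho_0$ in a model if it is an $L^1$ limit of images of $\rho_0$ under time-$T$ maps of that model.

\begin{theorem}[Reachable Densities]\label{thm:densities}
Let $d\ge2$, and let $\rho_0,\rho_1$ be probability densities on $\R^{2d}$.
\begin{enumerate}
\item In the Newtonian model, $\rho_1$ is reachable from $\rho_0$ if and only if
\begin{equation}\label{eq:exchange}
\int\varphi(\rho_0,\rho_1\circ R)\,dz=\int\varphi(\rho_1\circ R,\rho_0)\,dz
\end{equation}
for every Lipschitz function $\varphi$ on $[0,\infty)^2$ with $\varphi(0,0)=0$.
\item In the shifted model, $\rho_1$ is reachable from $\rho_0$ if and only if $|\{\rho_0>c\}|=|\{\rho_1>c\}|$ for all $c>0$. This condition is necessary for every volume-preserving model.
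\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(1)} If $F$ is reversible and $\rho_1=\rho_0\circ F^{-1}$, then $\rho_1\circ R=\rho_0\circ\iota$ for the involution $\iota=RF$. The change of variables $\iota$ gives \eqref{eq:exchange}. Both sides are continuous in $\rho_1\in L^1$, so the condition is necessary.

Conversely, \eqref{eq:exchange} says that the image of Lebesgue measure under $(\rho_0,\rho_1\circ R)$ is symmetric away from the origin, where it is locally finite. Partition $[0,\infty)$ into $I_{-\infty}=\{0\}$ and the intervals $I_i=[(1+\eta)^i,(1+\eta)^{i+1})$, $i\in\mathbb Z$. For $i\ne j$, the sets
\[
A_{ij}=\{\rho_0\in I_i,\ \rho_1\circ R\in I_j\}
\]
and $A_{ji}$ have the same finite measure. Let $\iota$ be a measure-preserving involution that exchanges them and is the identity on each $A_{ii}$. Then $|\rho_0\circ\iota-\rho_1\circ R|\le\eta\,\rho_1\circ R$. So the reversible map $R\iota$ carries $\rho_0$ to within $\eta$ of $\rho_1$. Apply Theorem~\ref{thm:maps} and Proposition~\ref{prop:facts}(1).

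\textbf{(2)} The integrals $\int(\rho-c)_+\,dz$ are invariant under $\cM$ and continuous in $L^1$, and they determine the measures $|\{\rho>c\}|$. This gives necessity. Conversely, take finitely many indices $i\in\mathbb Z$ such that the sets $\{\rho_0\in I_i\}$ carry mass at least $1-\eta$. Choose $F\in\cM$ mapping each of them onto $\{\rho_1\in I_i\}$. It carries $\rho_0$ to within $3\eta$ of $\rho_1$, and Theorem~\ref{thm:separable} applies.
\end{proof}

The two conditions differ. Suppose $\rho_0$ takes three distinct positive values on three sets of equal volume, and $\rho_1\circ R$ permutes these values cyclically. Then (2) holds and (1) fails.

\subsection{Position Marginals}

\begin{theorem}[Arbitrary Probability Paths]\label{thm:paths}
Let $d\ge2$, and let $f$ be a probability density on $\R^{2d}$. Let $(\rho_t)_{0\le t\le T}$ be an $L^1$-continuous path of probability densities on $\R^d$ that starts at the position marginal of $f$. For every $\epsilon>0$ there is $V\in C_c^\infty(\R^d)$ such that
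\[
\sup_{0\le t\le T}\ \Bigl\|\int f\bigl(\Phi^V_{-t}(\cdot,p)\bigr)\,dp-\rho_t\Bigr\|_1<\epsilon .
\]
\end{theorem}

\begin{proof}
Approximate $f$ within $\epsilon/4$ by a probability density $f'$ that is constant on each cube of a finite $R$-invariant family of grid cubes, and zero elsewhere. Choose the cubes to avoid $\{p_s=0\}$. Choose $\tau=T/n$ so that $\|\rho_t-\rho_{t'}\|_1<\epsilon/4$ for $|t-t'|\le\tau$.

For each cube $P$ in $\{p_s>0\}$, put $A_{P,0}=P$. For $1\le|j|\le n$ put
\[
A_{P,j}=\bigl\{(q,p):\ 0\le p_s-c_{P,j}(q)<|P|\,\rho_{|j|\tau}(q),\ \ \xi\in[0,1)^{d-1}\bigr\}.
\]
Choose the functions $c_{P,j}$ so that these sets are stacked disjointly above all the cubes. Each set has volume $|P|$ and is the product of a base with an interval in $\xi_1$.

Let $G$ move $\xi_1$ across this interval at constant speed in time $\tau$, and then jump to the start of the next set in the cyclic order $j=-n,\dots,n$. For the jump, use an isomorphism of the normalized measures on the bases. Extend $G$ to the reflected sets by $G_t=RG_{-t}R$, and by the identity elsewhere. This is a reversible measure-preserving flow.

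Let $\rho'_0$ be the position marginal of $f'$, and put $\rho'_j=\rho_{j\tau}$ for $j\ge1$. At time $t=(j+\beta)\tau$, with $0\le j<n$ and $0\le\beta\le1$, the image of $f'$ under $G_t$ has position marginal $(1-\beta)\rho'_j+\beta\rho'_{j+1}$. Here the reflected cubes pass through the reflections of the sets with negative index. So the marginal of the image of $f$ is within $3\epsilon/4$ of $\rho_t$. Theorem~\ref{thm:flows} and Proposition~\ref{prop:facts}(2) finish the proof.
\end{proof}

In particular, linear interpolation shows that one static potential turns a Gaussian prior into any position density, to any accuracy in total variation, at any prescribed time.

\subsection{Neural Potentials and Leapfrog Integration}

\begin{corollary}[Universality of Separable SGNs]\label{cor:sgn}
Let $d\ge2$ and $F\in\cM$, let $\Omega$ be bounded, and let $T,\epsilon>0$. There are $a\in\R^d$ and a $\tanh$ network $V_\psi$ with one hidden layer such that, for all large $N$, the map given by $N$ leapfrog steps of size $T/N$ for
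\[
H_\psi(q,p)=\tfrac12|p-a|^2+V_\psi(q)
\]
is within $\epsilon$ of $F$ on $\Omega$, outside a set of measure $\epsilon$. If $F$ is reversible, one can take $a=0$. The densities in Theorem~\ref{thm:densities} and the terminal marginal in Theorem~\ref{thm:paths} are likewise approximated in $L^1$ by such networks, with $a=0$ in the Newtonian cases.
\end{corollary}

\begin{proof}
Take $a$ and $V$ from the corresponding theorem. Up to time $T$, trajectories from a compact set stay in a compact set. One-hidden-layer networks with a smooth non-polynomial activation are dense in $C^2$ on compact sets \citep[Theorem~4.1]{Pinkus1999}. So the time-$T$ maps of network potentials approximate that of $V$ locally uniformly. For a fixed network, the leapfrog scheme converges locally uniformly as $N\to\infty$. Each leapfrog map is a composition of shears and belongs to $\cM$. Proposition~\ref{prop:facts}(1) therefore gives convergence of the densities.
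\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined the approximation power, in measure, of two autonomous SGN cores with at least two degrees of freedom:
\begin{enumerate}
\item \textbf{The Newtonian Model} approximates exactly those measure-preserving flows and maps that respect time reversal. These include the complete flows of all metric Hamiltonians $\frac12p^\top G(q)^{-1}p+V(q)$.
\item \textbf{The Shifted Model} approximates all measure-preserving flows and maps. Neither time dependence nor a non-separable Hamiltonian enlarges the class of maps that can be approximated.
\end{enumerate}

The results are qualitative. Our potentials oscillate rapidly and have deep wells, so the leapfrog step in Corollary~\ref{cor:sgn} may have to be very small. We make no claim about training. Three questions remain open.
\begin{enumerate}
\item \textbf{Rates:} How must the depth and curvature of $V$ grow as the error tends to zero?
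\item \textbf{Bounded Potentials:} Which flows are limits of Newtonian flows with uniformly bounded $V$?
\item \textbf{One Degree of Freedom:} Proposition~\ref{prop:sharp} treats the quadratic kinetic energy. We do not know whether the flows of general Hamiltonians $K(p)+V(q)$ are dense when $d=1$.
\end{enumerate}

\end{document}
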